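# Uniform Inference on High-dimensional Nonlinear Panel Networks with Randomized Instruments and Moderate Spillovers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$ simultaneously determined outcomes observed over $n$ periods. The directed network is unknown, and so is each unit's monotone, possibly censored, response function. Each unit has an instrument drawn independently from a known smooth, light-tailed density. Outside the censored region, response slopes lie between a positive constant and one. The absolute row and column sums of the network are bounded by a constant below $1/\sqrt2$. The errors need only be independent of the instruments and have bounded empirical fourth moments.

We construct nonlinear moments that identify the network and the responses globally, with a Lipschitz modulus free of $p$. Suppose further that the responses are smooth with curvature confined to a known interval, that each unit has $o(\sqrt n/\log^{5/2}(pn))$ effective links, and that $\log p=o(n^{1/35})$. Then a polynomial-time debiased estimator is asymptotically linear at the root-$n$ rate, uniformly over all links. No inverse matrix is assumed sparse. A multiplier bootstrap gives simultaneous intervals with asymptotically exact coverage. For uncensored outcomes, this last step also assumes a variance lower bound.

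*Keywords*: censoring, debiased estimation, network games, nonlinear moments, spatial panel data

## 1 Introduction

Many models of economic networks predict nonlinear responses. Players in network games choose corner solutions (Bramoullé et al., 2014), and banks' payments are capped by their liabilities (Eisenberg and Noe, 2001). The curvature of the response helps determine how shocks aggregate (Acemoglu et al., 2016). In applications, the links and the responses are often both unknown.

Methods for learning a large simultaneous network from a panel have concentrated on linear responses. Examples include Ata et al. (2018), Lam and Souza (2020), de Paula et al. (2025), Juodis et al. (2026) and Li et al. (2026). Linearity matters even if one only wants to know who affects whom. Section 2.1 shows that linear instrumental variable (IV) estimation can report a link that does not exist.

Chernozhukov, Huang and Wang (2021), henceforth CHW, develop simultaneous inference on links by debiasing a regularized GMM estimator. Their extension to nonlinear moments assumes, following Belloni et al. (2018), that nearly satisfying every moment forces a parameter to be near the truth. They leave the verification of this condition, (C2) in their Appendix B, open. Point identification is not enough to make it useful, because the modulus may deteriorate as the network grows. Two further obstacles remain: the nonlinear Dantzig program is generally nonconvex, and their debiasing step requires sparse inverse matrices.

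This paper overcomes all three obstacles for the model
$$y_{j,t}=F_j\Big(\sum_k a^0_{jk}y_{k,t}+u_{j,t}+\varepsilon_{j,t}\Big),$$
in which $A^0=(a^0_{jk})$ and $F_1,\dots,F_p$ are unknown. The main restrictions are that the instruments $u_{j,t}$ are randomized with a known density, that uncensored slopes lie in $[1/L,1]$, and that the absolute row and column sums of $A^0$ stay below $1/\sqrt2$. Under these restrictions we make three contributions.

First, we prove an entrywise form of (C2) with a constant independent of $p$ (Theorem 3.1). It holds globally and needs no sparsity or rank condition. The errors need only bounded empirical fourth moments, so they may contain unknown factors, fixed effects, breaks and arbitrary serial dependence.

Second, we show that the sample moments form a strongly monotone operator even when $p\gg n$. For smooth responses and approximately sparse rows and columns, a contraction therefore computes a regularized estimator. It recovers every inverse slope at the rate $\{\log(pn)/n\}^{2/5}$ (Theorem 3.2).

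Third, the sample Jacobian can be inverted without regularization. Under the growth conditions in the abstract, one Newton step yields root-$n$ simultaneous inference on all links (Theorems 3.3 and 3.4), given a variance bound in the uncensored case. Sparsity is counted per unit, so the total number of unknown links may far exceed $n$. In CHW it must be $o(n)$.

The closest nonlinear work treats different settings. Xu and Lee (2015a,b) estimate transformed and Tobit spatial autoregressions with a known network and a known response. Vallarino (2026) studies lagged nonlinear interactions through covariances. Bracale and Michailidis (2026) learn consumer utilities in a network pricing problem. Without censoring, our model has the residual index structure of Matzkin (2008, 2015) and Berry and Haile (2018). They work with a fixed number of equations and the conditional density of the whole outcome vector. Our contribution relative to them is a modulus, an algorithm and an inference theory that survive as $p$ grows.

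Several ingredients are borrowed. Integration by parts against a score is used by Stoker (1986), and Horowitz (1996) estimates an unknown transformation in a single equation. Borusyak and Hull (2023) base inference on a known distribution of shocks. Estimation by monotone variational inequalities follows Juditsky and Nemirovski (2019). Our weighted norms use Schur's test, in the spirit of Tsitsiklis and Van Roy (1997). The debiasing step resembles that of Janková and van de Geer (2015). To our knowledge, the moment system (2.2) and its dimension-free inverse bound are new.

For a matrix, $|\cdot|_1$, $|\cdot|_\infty$, $|\cdot|_{\max}$, $|\cdot|_2$ and $|\cdot|_F$ denote the largest absolute column sum, the largest absolute row sum, the largest absolute entry, the spectral norm and the Frobenius norm. The Frobenius inner product is $\langle\cdot,\cdot\rangle$. We write $\mathrm E_n$ for the average over $t$, $\bar{\mathrm E}=\mathrm E_n\mathrm E$, $\bar{\mathrm P}=\mathrm E_n\mathrm P$ and $\|X\|_n=(\mathrm E_nX_t^2)^{1/2}$. We take $p\ge3$ and put
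$$P_n=p\vee n,\qquad \delta_n=(n^{-1}\log P_n)^{1/2}.$$

Section 2 describes the model and the estimator, and Section 3 states the results. Appendix A contains the proofs, and Appendix B discusses the assumptions.

## 2 Model and Estimation

### 2.1 Model Specification

For $j=1,\dots,p$ and $t=1,\dots,n$, we observe $(y_{j,t},u_{j,t})$ satisfying
$$y_{j,t}=F_j\big((A^0y_t)_j+u_{j,t}+\varepsilon_{j,t}\big),\qquad a^0_{jj}=0. \tag{2.1}$$
As in CHW, one may write $A^0=\rho^0W+\Delta^0$, with an observed network $W$ and a deviation $\Delta^0$. Links may have either sign and may form cycles.

Outcomes lie in a known set $\mathcal Y$, which is $\mathbb R$, $[0,\infty)$ or $[0,1]$. Each unit has an unknown continuous *inverse slope* $g_j^0:\mathcal Y\to[1,L]$. Let $G_j(y)=\int_0^yg_j^0$. The response $F_j$ equals $G_j^{-1}$ on $G_j(\mathcal Y)$ and is extended continuously by constants beyond it. Taking $g^0_j\equiv1$ gives the linear model, the simultaneous Tobit model and a model of capped payments, respectively. The unit coefficient on $u_{j,t}$ fixes the scale of the index, and intercepts are part of the error.

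To see what linear IV does in this model, take $F_j(v)=v\vee0$, standard normal instruments and the chain $1\to2\to3$ with both weights equal to $1/2$. Regress $y_3$ on $(y_1,y_2,u_3)$ with instruments $(u_1,u_2,u_3)$. With $\iota_j=\mathbf 1\{y_j>0\}$, Lemma A.1 shows that the population coefficient on $y_1$ is
$$\frac{\bar{\mathrm E}\iota_1\iota_2\iota_3-\bar{\mathrm E}\iota_1\iota_2\;\bar{\mathrm E}\iota_2\iota_3/\bar{\mathrm E}\iota_2}{4\,\bar{\mathrm E}\iota_1}.$$
If $\varepsilon_{2,t}=M$, $\varepsilon_{1,t}=\varepsilon_{3,t}=(-1)^tM$ and $n$ is even, this tends to $1/8$ as $M\to\infty$, although $a^0_{31}=0$.

### 2.2 Estimation

Let $\mathbb H$ be the space of $p\times p$ arrays $h$ whose off-diagonal entries are numbers and whose diagonal entries are bounded continuous functions on $\mathcal Y$. Regarding numbers as constant functions, let $h(y)$ be the matrix with entries $h_{jk}(y_j)$. A parameter is the array $\theta\in\mathbb H$ with $\theta_{jj}=g_j$ and $\theta_{jk}=-a_{jk}$ for $j\ne k$. For known constants $L$ and $\lambda<1/\sqrt2$, the parameter space is
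$$\Theta=\{\theta:\ |A|_1\vee|A|_\infty\le\lambda,\ \ 1\le g_j\le L\text{ for all }j\}.$$
Let $\iota_j$ indicate that $y_j$ is interior to $\mathcal Y$, and put
$$D_\theta(y)=\operatorname{diag}\{\iota_j/g_j(y_j)\},\qquad J_\theta(y)=\{I-D_\theta(y)A\}^{-1}D_\theta(y).$$

At the true parameter, $J_\theta(y_t)$ is the derivative of $y_t$ with respect to $u_t$. It depends on the errors only through the observed outcomes. Let $f$ be the density of the instruments and $z_{k,t}=-f'(u_{k,t})/f(u_{k,t})$ its score. Integration by parts suggests the moment functions
$$m_t(h;\theta)=\sum_{j,k}z_{k,t}\int_0^{y_{j,t}}h_{jk}(x)\,dx-\langle h(y_t),J_\theta(y_t)\rangle,\qquad h\in\mathbb H. \tag{2.2}$$
They are linear in the test direction $h$. Write $\hat m=\mathrm E_nm_t$.

Let $\mathbb H_K\subset\mathbb H$ consist of the arrays whose diagonal entries are linear splines with knots $0,1/K,\dots,1$, constant on each side of $[0,1]$. Put $\Theta_K=\Theta\cap\mathbb H_K$. The procedure has three steps.

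1. **[Estimation]** With $\operatorname{pen}(\theta)=\sum_{j\ne k}|\theta_{jk}|$, find $\hat\theta\in\Theta_K$ such that
$$\hat m(\theta-\hat\theta;\hat\theta)+\tau\{\operatorname{pen}(\theta)-\operatorname{pen}(\hat\theta)\}\ge0\quad\text{for all }\theta\in\Theta_K. \tag{2.3}$$

2. **[Debiasing]** Put $\hat J=J_{\hat\theta}$ and define the sample Jacobian $\hat\Gamma(h,v)=\mathrm E_n\langle h,\hat Jv\hat J\rangle$, with all matrices evaluated at $y_t$. Obtain $\check\theta\in\mathbb H_K$ from the linear system
$$\hat\Gamma(h,\hat\theta-\check\theta)=\hat m(h;\hat\theta)\quad\text{for all }h\in\mathbb H_K. \tag{2.4}$$
The debiased links are $\check a_{jk}=-\check\theta_{jk}$ for $j\neq k$.

3. **[Inference]** Apply the multiplier bootstrap of Section 3.3.2.

## 3 Main Results

We use the following assumptions.

- **(A1) (Instruments)** The $u_{j,t}$ are i.i.d. over $(j,t)$ and independent of the whole error array. Their density $f$ is known, positive and continuously differentiable. Both $u_{j,t}$ and $z_{j,t}$ are sub-Gaussian.
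- **(A2) (Error Terms)** $\max_j\mathrm E_n\varepsilon_{j,t}^4\le L$.
- **(A3) (Spillovers)** $|A^0|_1\vee|A^0|_\infty\le\lambda_0<\lambda<1/\sqrt2$.
- **(A4) (Smoothness)** Each $g_j^0$ has second derivative bounded by $L$ on $[0,1]$ and is constant on each component of $\mathcal Y\setminus(0,1)$.
- **(A5) (Effective Sparsity)** Every row sum and column sum of the matrix with entries $\min\{(a^0_{jk}/\delta_n)^2,1\}$ is at most $s$, where $s\ge1$.

All probabilities are conditional on the errors. The periods are then independent, though not identically distributed. We set $\tau=C_\tau\delta_n$ for a sufficiently large constant $C_\tau$. The positive constants $c,c_0,C$ depend only on $(f,L,\lambda_0,\lambda,C_\tau)$.

Assumption (A5) permits dense networks. Suppose that each row and column of $\Delta^0$ has at most $s_\Delta$ nonzero entries, and that each row and column of $\rho^0W$ has at most $d$, all of size $O(1/d)$. Then one can take
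$$s=O\big(1+s_\Delta+\min\{d,\ n/(d\log P_n)\}\big).$$

For $j\ne k$ put $\|h_{jk}\|=|h_{jk}|$, and let $\|h_{jj}\|^2=\bar{\mathrm E}[\iota_jh_{jj}(y_j)^2]$. For arrays $h$ and linear functionals $\ell$, define
$$\|h\|_{\max}=\max_{j,k}\|h_{jk}\|,\qquad\|h\|_\Sigma=\sum_{j,k}\|h_{jk}\|,\qquad\|\ell\|_*=\sup_{\|h\|_\Sigma\le1}\ell(h).$$
Thus $\|\cdot\|_*$ measures the largest violation of a single normalized moment.

### 3.1 Identification

**Theorem 3.1 (Dimension-free Identification).** *Under (A1)–(A3), $\mathrm E\,m_t(h;\theta^0)=0$ for all $t$ and $h\in\mathbb H$. Moreover, for every $\theta\in\Theta$,*
$$c\,\|\theta-\theta^0\|_{\max}\le\|\bar{\mathrm E}\,m_t(\cdot\,;\theta)\|_*\le C\,\|\theta-\theta^0\|_{\max}.$$

An error in any one link or inverse slope therefore causes a proportionate violation of some moment. Errors in the other parameters cannot conceal it, however many there are.

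The proof starts from the identity $J_{\theta^0}-J_\theta=J_{\theta^0}(\theta-\theta^0)J_\theta$. After a diagonal rescaling, each of the two factors turns a matrix by less than $45$ degrees, so the moments are monotone in $\theta$. This remains true under summable weights centered at any given link, which converts a Frobenius bound into an entrywise one.

### 3.2 Consistency of the Regularized Estimator $\hat\theta$

**Theorem 3.2 (Consistency).** *Assume (A1)–(A5), $\log P_n\le\sqrt n$, $K\ge\delta_n^{-2/5}$, and $(s+K)\delta_n\le c_0$ for a sufficiently small $c_0$. With probability at least $1-C/P_n$:*

*(i) Problem (2.3) has a unique solution. It is the fixed point of a contraction whose modulus does not depend on $n$ or $p$. Each iteration requires $n$ matrix inversions and one convex quadratic program.*

*(ii) $\max_j\|\hat g_j-g_j^0\|\le C\sqrt K\,\delta_n$.*

*(iii) Every row and column of $\hat A-A^0$ has Euclidean norm at most $C\sqrt{s+K}\,\delta_n$.*

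For $K\asymp\delta_n^{-2/5}$, the bound in (ii) is of order $(\log P_n/n)^{2/5}$. Up to the logarithm, this is the usual rate for one twice differentiable function in an exogenous regression.

### 3.3 Inference Theory for the Debiased Estimator $\check\theta$

#### 3.3.1 Linearization

Define a nonrandom $\theta^*\in\Theta_K$ by setting $a^*_{jk}=a^0_{jk}\mathbf 1\{|a^0_{jk}|>\delta_n\}$ and letting $g_j^*$ interpolate $g_j^0$ at the knots. Put $J_*=J_{\theta^*}$ and $\Gamma(h,v)=\bar{\mathrm E}\langle h,J_*vJ_*\rangle$.

A *contrast* is a matrix $\omega$ with zero diagonal, at most two nonzero entries and $\sum_{j,k}|\omega_{jk}|=1$. Every link has the form $\langle\omega,A^0\rangle$. If one nonzero entry of $W$ is known to be correctly specified, as in CHW, then $\rho^0$ and the unknown $\Delta^0_{jk}$ are known multiples of such quantities. Define $R^\omega\in\mathbb H_K$ and $\zeta_{\omega,t}$ by
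$$\Gamma(R^\omega,v)=\sum_{j\ne k}\omega_{jk}v_{jk}\ \ \text{for all }v\in\mathbb H_K,\qquad\zeta_{\omega,t}=m_t(R^\omega;\theta^0).$$

**Theorem 3.3 (Linearization).** *Under the conditions of Theorem 3.2, $R^\omega$ is well defined. The $\zeta_{\omega,t}$ are centered and independent over $t$, with $\sigma_\omega^2:=\bar{\mathrm E}\zeta_{\omega,t}^2\le C$. With probability at least $1-C/P_n$, system (2.4) has a unique solution and, for all contrasts,*
$$\big|\langle\omega,\check A-A^0\rangle-\mathrm E_n\zeta_{\omega,t}\big|\le C\big\{(s+K^{3/2})\delta_n^2+K^{-2}\big\}.$$

#### 3.3.2 Simultaneous Inference

Let $\mathcal S$ be a nonrandom set of at most $2p^2$ contrasts. Define $\hat R^\omega$ like $R^\omega$, with $\hat\Gamma$ in place of $\Gamma$. Put $\hat\zeta_{\omega,t}=m_t(\hat R^\omega;\hat\theta)$ and $\hat\sigma_\omega=\|\hat\zeta_\omega\|_n$. For independent standard normal multipliers $e_t$, let $c^*_\alpha$ be the $(1-\alpha)$ quantile, given the data, of
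$$\max_{\omega\in\mathcal S}\ \sqrt n\,|\mathrm E_ne_t\hat\zeta_{\omega,t}|/\hat\sigma_\omega .$$

**Theorem 3.4 (Multiplier Bootstrap).** *Assume (A1)–(A5) and*
$$(s+K^{3/2})\log^{5/2}P_n=o(\sqrt n),\qquad\sqrt{n\log P_n}=o(K^2). \tag{3.1}$$
*If $\mathcal Y=\mathbb R$, assume also that $\min_{\omega\in\mathcal S}\sigma_\omega$ is bounded away from zero. Then, for each $\alpha\in(0,1)$,*
$$\mathrm P\big(\sqrt n\,|\langle\omega,\check A-A^0\rangle|\le c_\alpha^*\hat\sigma_\omega\ \text{ for all }\omega\in\mathcal S\big)\to1-\alpha .$$

For $K\asymp n^{2/7}$, condition (3.1) holds if $\log p=o(n^{1/35})$ and $s=o(\sqrt n/\log^{5/2}P_n)$. No minimum link strength is required. The bootstrap needs no blocks, whatever the serial dependence of the errors.

## Appendix A. Detailed Proofs

We omit the index $t$ and the argument $y$ where possible, and write $J_0=J_{\theta^0}$. Let $\bar A$ be the matrix of absolute values of $A$, and put $\bar J=(I-\bar A^0)^{-1}$.

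### A.1 Some Useful Lemmas

For $\theta\in\Theta$ we have $|A|_2\le(|A|_1|A|_\infty)^{1/2}\le\lambda$. The Neumann series gives
$$|(J_\theta)_{jk}|\le\iota_j\iota_k\,[(I-\bar A)^{-1}]_{jk}. \tag{A.1}$$
The matrix $(I-\bar A)^{-1}$ does not depend on $y$, and its row and column sums are at most $(1-\lambda)^{-1}$.

Also, $J_\theta(y)$ is the inverse of the principal submatrix of $\theta(y)$ on $\{j:\iota_j=1\}$, padded with zeros. Hence
$$J_\theta-J_{\theta'}=J_\theta(\theta'-\theta)J_{\theta'}=J_{\theta'}(\theta'-\theta)J_\theta,\qquad m_t(h;\theta')-m_t(h;\theta)=\langle h,J_\theta-J_{\theta'}\rangle. \tag{A.2}$$

Lemmas A.1 and A.2 assume (A1)–(A3).

**Lemma A.1 (Equilibrium).** *System (2.1) has a unique solution. It is $(1-\lambda)^{-1}$-Lipschitz in $u$ and satisfies $|y_j|\le\sum_l\bar J_{jl}(|u_l|+|\varepsilon_l|)$. Moreover, $\partial y/\partial u^\top=J_0(y)$ almost everywhere, and $\mathrm E\,m_t(h;\theta^0)=0$.*

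*Proof.* Each $F_j$ is 1-Lipschitz with $F_j(0)=0$. The contraction principle gives existence, uniqueness and the Lipschitz bound. Iterating $|y_j|\le\sum_k|a^0_{jk}||y_k|+|u_j|+|\varepsilon_j|$ gives the bound on $y_j$.

The index $v=A^0y+u+\varepsilon$ determines $u$ through the Lipschitz map $v\mapsto v-A^0F(v)-\varepsilon$. So the set of $u$ for which some $v_j$ is at a kink of $F_j$ is null. Off this set, $F$ is locally $C^1$ with derivative $D_{\theta^0}(y)$, and implicit differentiation gives $J_0$.

Finally, $\mathrm E[z_k\phi(u)]=\mathrm E[\partial_k\phi(u)]$ for every Lipschitz $\phi$. Apply this to $\phi=\int_0^{y_j}h_{jk}$ and sum over $j,k$. ∎

**Lemma A.2 (Relevance).** *Let $B$ be the interior of $\mathcal Y\cap[-1,2]$. For $j\ne k$ and Borel $U\subset B^2$, we have $\bar{\mathrm P}\{(y_j,y_k)\in U\}\ge c\operatorname{Leb}(U)$. Consequently $\bar{\mathrm E}\iota_j\iota_k\ge c$, and every $h\in\mathbb H_K$ satisfies*
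$$\sup|h_{jj}|\le C\sqrt K\|h_{jj}\|,\qquad\Big|\int_0^xh_{jk}\Big|\le C(1+|x|)\|h_{jk}\|\quad\text{for all }j,k\text{ and }x\in\mathcal Y. \tag{A.3}$$

*Proof.* Fix $t$ and all instruments other than $u_j,u_k$. Hold $(y_j,y_k)$ at any point of $B^2$ and solve the other $p-2$ equations. The resulting $y$ is the equilibrium for $u_l=G_l(y_l)-(A^0y)_l-\varepsilon_l$, $l\in\{j,k\}$.

Put $b_l=2$ for $l\in\{j,k\}$ and $b_l=|u_l|+|\varepsilon_l|$ otherwise. As in Lemma A.1, both $|y_l|$ and $|(A^0y)_l|$ are at most $(\bar Jb)_l$. The two required instruments are therefore bounded in absolute value by
$$T=2L+\sum_{l\in\{j,k\}}\{(\bar Jb)_l+|\varepsilon_l|\}.$$
Since $\bar{\mathrm E}T\le C$, there is a constant $M$ with $\bar{\mathrm P}(T\le M)\ge1/2$. On this event, the Lipschitz map $(u_j,u_k)\mapsto(y_j,y_k)$ sends $[-M,M]^2$ onto a set containing $B^2$. The preimage of $U$ in this square thus has area at least $(1-\lambda)^2\operatorname{Leb}(U)$. As $f$ is bounded below on $[-M,M]$, the first claim follows.

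In particular, $\int_Bh_{jj}^2\le C\|h_{jj}\|^2$. A linear function $\psi$ on an interval of length $1/K$ satisfies $\sup\psi^2\le4K\int\psi^2$. Each unbounded constant piece of $h_{jj}$ meets $B$ in an interval of length one. These facts give (A.3). ∎

Fix $\mu=(\lambda+2^{-1/2})/2$. Call a vector $\pi\ge0$ a *left weight* for $A$ if $\pi^\top\bar A\le\mu\pi^\top$. Call $\nu\ge0$ a *right weight* for $A$ if $\bar A\nu\le\mu\nu$. The vector of ones is both.

Let $\pi^{(j)}$ be row $j$ and $\nu^{(k)}$ column $k$ of $\sum_{i\ge0}(\bar A/\mu)^i$. These are a left and a right weight, and they satisfy
$$\pi^{(j)}_j\ge1,\qquad\nu^{(k)}_k\ge1,\qquad\sum_l\pi_l^{(j)}\vee\sum_l\nu_l^{(k)}\le(1-\lambda/\mu)^{-1}. \tag{A.4}$$

**Lemma A.3 (Weighted Monotonicity).** *Let $\theta,\theta'\in\Theta$ and $y\in\mathcal Y^p$. Let $\pi$ be a left weight for $A$ and $\nu$ a right weight for $A'$. For a matrix $Q$, put $Q^w=(\pi_j\nu_kQ_{jk})$ and $|Q|_w^2=\sum_{j,k}\pi_j\nu_k\iota_j\iota_kQ_{jk}^2$. Then, for all $Q$ and $Q'$,*
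$$\langle Q^w,J_\theta QJ_{\theta'}\rangle\ge c|Q|_w^2,\qquad|\langle Q^w,J_\theta Q'J_{\theta'}\rangle|\le C|Q|_w|Q'|_w .$$

*Proof.* By adding a small multiple of the vector of ones and taking limits, we may assume that the weights are positive. Let $\Pi=\operatorname{diag}(\pi)$, $\Lambda=\operatorname{diag}(\nu)$, $D=D_\theta$ and $D'=D_{\theta'}$. Define
$$X=\Pi^{1/2}D^{1/2}AD^{1/2}\Pi^{-1/2},\qquad Y=\Lambda^{-1/2}D'^{1/2}A'D'^{1/2}\Lambda^{1/2},\qquad\tilde Q=(\Pi D)^{1/2}Q(D'\Lambda)^{1/2}.$$
Since $J_\theta=D^{1/2}(I-D^{1/2}AD^{1/2})^{-1}D^{1/2}$,
$$\langle Q^w,J_\theta Q'J_{\theta'}\rangle=\langle\tilde Q,(I-X)^{-1}\tilde Q'(I-Y)^{-1}\rangle .$$
Note that $|Q|_w/L\le|\tilde Q|_F\le|Q|_w$. By the Cauchy–Schwarz inequality,
$$\sum_j\pi_j\Big(\sum_k|a_{jk}||x_k|\Big)^2\le\lambda\sum_{j,k}\pi_j|a_{jk}|x_k^2\le\lambda\mu\sum_k\pi_kx_k^2 .$$
Hence $|X|_2\le\mu$. The same argument with $A'^\top$ and $\nu$ gives $|Y|_2\le\mu$. This proves the upper bound.

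For the lower bound, put $Z=(I-X)^{-1}\tilde Q(I-Y)^{-1}$. Then
$$\begin{aligned}\langle\tilde Q,Z\rangle&=\langle Z-XZ,\;Z-ZY^\top\rangle\\&=\tfrac12|Z-XZ-ZY^\top|_F^2+\tfrac12\big(|Z|_F^2-|XZ|_F^2-|ZY^\top|_F^2\big)\\&\ge(\tfrac12-\mu^2)|Z|_F^2 .\end{aligned}$$
It remains to note that $\mu^2<1/2$ and $|Z|_F\ge(1+\mu)^{-2}|\tilde Q|_F$. ∎

The next lemma uses two forms of Bernstein's inequality. For independent centered variables with sub-exponential norms at most $b_t$,
$$\mathrm P\Big(\Big|\sum_tX_t\Big|\ge x\Big)\le2\exp\Big\{-c\min\Big(\frac{x^2}{\sum_tb_t^2},\frac{x}{\max_tb_t}\Big)\Big\}$$
(Vershynin, 2018, Theorem 2.8.1). For independent centered $d_1\times d_2$ matrices with $|X_t|_2\le b$ and $|\sum\mathrm EX_tX_t^\top|_2\vee|\sum\mathrm EX_t^\top X_t|_2\le V$,
$$\mathrm P\Big(\Big|\sum_tX_t\Big|_2\ge x\Big)\le(d_1+d_2)\exp\Big\{-\frac{x^2}{2V+2bx/3}\Big\}$$
(Tropp, 2012, Theorem 1.6).

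**Lemma A.4 (Concentration).** *Assume the conditions of Theorem 3.2. For each nonrandom $h\in\mathbb H_K$,*
$$\mathrm P\{|\hat m(h;\theta^0)|>C\delta_n\|h\|_\Sigma\}\le CP_n^{-4}. \tag{A.5}$$
*Furthermore, there is an event $\mathcal E$ of probability at least $1-C/P_n$ on which, for all $h,v\in\mathbb H_K$ and all $j,k$:*

- *(E1) $c\|h_{jk}\|\le\|\iota_j\iota_kh_{jk}\|_n\le C\|h_{jk}\|$;*
- *(E2) $|\hat m(h;\theta^0)|\le\frac\tau2\sum_{j\ne k}|h_{jk}|+C\sqrt K\delta_n\sum_j\|h_{jj}\|$;*
- *(E3) $|(\mathrm E_n-\bar{\mathrm E})\langle h,J_*vJ_*\rangle|\le C\sqrt K\delta_n\|h\|_\Sigma\|v\|_{\max}$.*

*Proof.* Let $\|h\|_\Sigma\le1$, and write $m_t(h;\theta^0)=m_t^{(1)}-m_t^{(2)}$ for the two terms of (2.2). By (A.3) and Lemma A.1, the sub-exponential norm of $m_t^{(1)}$ is at most
$$b_t=C\sum_{j,k}\|h_{jk}\|\Big(1+\sum_l\bar J_{jl}|\varepsilon_{l,t}|\Big).$$
Assumption (A2), Minkowski's inequality, (A.1) and (A.3) give
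$$\mathrm E_nb_t^4\le C,\qquad\max_tb_t\le Cn^{1/4},\qquad|m_t^{(2)}|\le C\sqrt K,\qquad\bar{\mathrm E}(m_t^{(2)})^2\le C. \tag{A.6}$$
Since $\log P_n\le\sqrt n$ and $\sqrt K\delta_n\le c_0$, Bernstein's inequalities applied to the two centered terms give (A.5). Apply (A.5) to each off-diagonal unit array and to an orthonormal basis of each diagonal entry. There are at most $3P_n^2$ such arrays, so a union bound yields (E2) when $C_\tau$ is large.

Let $\phi_{jk}=1$ for $j\ne k$. Let $\phi_{jj}$ be $\iota_j$ times the vector of orthonormal basis functions evaluated at $y_j$. Then $\bar{\mathrm E}\phi_{jk}\phi_{jk}^\top=I$, and $|\phi_{jk}|_2^2\le CK$ by (A.3). For a fixed function $\chi(y)$ with $|\chi|\le1$, use the matrix inequality with $b=CK$ and $V=CKn$. It gives
$$|(\mathrm E_n-\bar{\mathrm E})\chi\,\phi_{jk}\phi_{lm}^\top|_2\le C\sqrt K\delta_n$$
outside an event of probability $CP_n^{-6}$.

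Taking $(l,m)=(j,k)$ and $\chi=\iota_j\iota_k$ gives (E1), by Lemma A.2 and the smallness of $c_0$. Next take $\chi=(J_*)_{jl}(J_*)_{mk}/(\bar J_{jl}\bar J_{mk})$, with $0/0=0$. A union bound over the $p^4$ choices and the inequality $\sum_{l,m}\bar J_{jl}\bar J_{mk}\le C$ give (E3). ∎

**Lemma A.5 (Inverse Bound).** *Assume (A1)–(A3), and let $\theta,\theta'\in\Theta$.*

*(i) For $q\in\mathbb H$,*
$$c\|q\|_{\max}\le\|\bar{\mathrm E}\langle\cdot,J_\theta qJ_{\theta'}\rangle\|_*\le C\|q\|_{\max}.$$
*For $q\in\mathbb H_K$, this also holds with the dual norm taken over $\mathbb H_K$.*

*(ii) Suppose (E1) holds, and take the dual norm over $\mathbb H_K$. Then (i) holds for $q\in\mathbb H_K$ with $\mathrm E_n$ in place of $\bar{\mathrm E}$. In addition, any matrices $Q_t$ satisfy*
$$\|\mathrm E_n\langle\cdot,J_\theta QJ_{\theta'}\rangle\|_*\le C\max_{l,m}\|\iota_l\iota_mQ_{lm}\|_n. \tag{A.7}$$

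*Proof.* By (A.1), $|(J_\theta QJ_{\theta'})_{jk}|$ is at most $\iota_j\iota_k$ times a nonnegative combination of the $\iota_l\iota_m|Q_{lm}|$. The coefficients do not depend on $t$ and sum to at most $(1-\lambda)^{-2}$. All the upper bounds now follow from the Minkowski and Cauchy–Schwarz inequalities.

For the lower bound, fix $(j,k)$. Take $\pi=\pi^{(j)}$ for $A$ and $\nu=\nu^{(k)}$ for $A'$, and put $N^2=\sum_{l,m}\pi_l\nu_m\|q_{lm}\|^2$. The array $q^w$ lies in the same space as $q$. By (A.4), $\|q_{jk}\|\le N$ and $\|q^w\|_\Sigma\le CN$. Writing $\ell$ for the functional in question, Lemmas A.2 and A.3 give
$$cN^2\le\ell(q^w)\le C\|\ell\|_*N .$$
Hence $\|q_{jk}\|\le C\|\ell\|_*$. In the empirical case, (E1) replaces Lemma A.2. ∎

### A.2 Proofs of Sections 3.1 and 3.2

**Proof of Theorem 3.1.** Lemma A.1 and (A.2) give $\bar{\mathrm E}m_t(h;\theta)=\bar{\mathrm E}\langle h,J_0(\theta-\theta^0)J_\theta\rangle$. Apply Lemma A.5(i). ∎

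From now on, dual norms are taken over $\mathbb H_K$.

**Proof of Theorem 3.2.** Work on $\mathcal E$ and put $r_n=\sqrt{s+K}\,\delta_n$. By (A4), $\sup|g_j^*-g_j^0|\le CK^{-2}\le C\sqrt K\delta_n$. By (A5), each row and column of $A^*$ has at most $s$ nonzero entries, and each row and column of $(\theta^*-\theta^0)(y)$ has Euclidean norm at most $Cr_n$. Every weight for $A^0$ is also a weight for $A^*$.

*Step 1: existence and computation.* Give $\mathbb H_K$ the Hilbert norm
$$\|h\|_H^2=\sum_{j\ne k}h_{jk}^2+\sum_j\|\iota_jh_{jj}\|_n^2 .$$
By (A.2), (E1) and Lemma A.3 with unit weights, the map $\theta\mapsto\hat m(\cdot\,;\theta)$ is $c$-strongly monotone and $C$-Lipschitz on $\Theta_K$. Put $\gamma=c/C^2$. Since proximal maps are nonexpansive,
$$\theta\mapsto\arg\min_{\vartheta\in\Theta_K}\Big\{\hat m(\vartheta;\theta)+\tau\operatorname{pen}(\vartheta)+\frac{\|\vartheta-\theta\|_H^2}{2\gamma}\Big\}$$
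is a contraction with modulus $(1-c^2/C^2)^{1/2}$. Its fixed points are exactly the solutions of (2.3). This proves (i).

For $\kappa\in[0,1]$, replace $\hat m(h;\theta)$ in (2.3) by
$$\hat m_\kappa(h;\theta)=\hat m(h;\theta)-(1-\kappa)\hat m(h;\theta^*),$$
and replace $\tau$ by $\kappa\tau$. The same argument gives a unique solution $\theta_\kappa$. By compactness and uniqueness, it is continuous in $\kappa$. It equals $\theta^*$ at $\kappa=0$ and $\hat\theta$ at $\kappa=1$.

*Step 2: bounds when the network constraint is slack.* Suppose that $\kappa>0$ and $|A_\kappa|_1\vee|A_\kappa|_\infty<\lambda$. The point $\theta_\kappa$ minimizes the convex function $\hat m_\kappa(\cdot\,;\theta_\kappa)+\kappa\tau\operatorname{pen}(\cdot)$ over $\Theta_K$. It still does so when the slack constraint is dropped, and the problem then separates across entries.

Compare each entry with that of $\theta^*$, multiply by $\pi_l\nu_m\ge0$, and sum. With $q=\theta_\kappa-\theta^*$, we obtain
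$$\mathrm E_n\langle q^w,J_*-J_{\theta_\kappa}\rangle+\kappa\tau\sum_{l\ne m}\pi_l\nu_m\big(|a_{\kappa,lm}|-|a^*_{lm}|\big)\le\kappa|\hat m(q^w;\theta^*)|. \tag{A.8}$$

Take $\pi=\pi^{(j)}$ for $A^0$ and $\nu=(1,\dots,1)^\top$. Put
$$N^2=\sum_{l,m}\pi_l\nu_m\|q_{lm}\|^2,\qquad S=\sum_{l\ne m}\pi_l\nu_m|q_{lm}|.$$
The first term of (A.8) equals $\mathrm E_n\langle q^w,J_*qJ_{\theta_\kappa}\rangle$, which is at least $cN^2$. The sum in the second term is at least
$$S-2\sum_{a^*_{lm}\ne0}\pi_l|q_{lm}|\ge S-C\sqrt s\,N.$$
By (A.2), (E2) and the upper bound in Lemma A.3,
$$|\hat m(q^w;\theta^*)|\le|\hat m(q^w;\theta^0)|+|\mathrm E_n\langle q^w,J_0(\theta^*-\theta^0)J_*\rangle|\le\tfrac\tau2S+Cr_nN .$$
Therefore $cN^2+\kappa\tau S/2\le C\kappa r_nN$. It follows that $N\le Cr_n$ and $S\le C(s+K)\delta_n$.

Since $\pi_j\ge1$, row $j$ of $A_\kappa-A^*$ has Euclidean norm at most $Cr_n$ and absolute sum at most $C(s+K)\delta_n$. The same bounds hold for column $k$. To see this, take $\pi=(1,\dots,1)^\top$ and $\nu=\nu^{(k)}$ for $A^0$, and write $J_*-J_{\theta_\kappa}=J_{\theta_\kappa}qJ_*$.

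*Step 3: the constraint is slack.* Let $\varphi(\kappa)=|A_\kappa|_1\vee|A_\kappa|_\infty$. By Step 2, $\varphi(\kappa)<\lambda$ implies
$$\varphi(\kappa)\le\lambda_0+Cc_0\le(\lambda_0+\lambda)/2$$
when $c_0$ is small. Since $\varphi$ is continuous and $\varphi(0)\le\lambda_0$, it never reaches $\lambda$. Step 2 therefore applies at $\kappa=1$, which proves (iii).

*Step 4: entrywise bounds.* Let $q=\hat\theta-\theta^*$. By (E2), (A.2) and (A.7), $\|\hat m(\cdot\,;\theta^*)\|_*\le C\sqrt K\delta_n$. Use (A.8) at $\kappa=1$, with $\pi=\pi^{(j)}$ for $A^0$ and $\nu=\nu^{(k)}$ for $\hat A$. This gives
$$cN^2\le C\sqrt K\delta_n\|q^w\|_\Sigma\le C\sqrt K\delta_nN.$$
Hence $\|q\|_{\max}\le C\sqrt K\delta_n$, which proves (ii). ∎

Steps 2–4 and (A.3) give $|q(y)|_{\max}\le CK\delta_n$ and $|q(y)|_1\vee|q(y)|_\infty\le C(s+K)\delta_n$ for every $y$. By (A.1) and (A.2), on $\mathcal E$ and uniformly in $y$,
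$$|\hat J-J_*|_{\max}\vee|\hat J-J_0|_{\max}\le CK\delta_n,\qquad|\hat J-J_*|_1\vee|\hat J-J_*|_\infty\le C(s+K)\delta_n. \tag{A.9}$$

### A.3 Proofs of Section 3.3

**Proof of Theorem 3.3.** By Lemma A.5, $v\mapsto\Gamma(\cdot,v)$ is a bijection from $\mathbb H_K$ to its dual, and $\|v\|_{\max}\le C\|\Gamma(\cdot,v)\|_*$. On $\mathcal E$ the same holds for $\hat\Gamma$. Thus $R^\omega$, $\hat R^\omega$ and $\check\theta$ are well defined.

Given $\ell$ with $\|\ell\|_*\le1$, choose $v$ with $\Gamma(\cdot,v)=\ell$. Then $\ell(R^\omega)=\sum\omega_{jk}v_{jk}\le C$. By duality, $\|R^\omega\|_\Sigma\le C$. The claims about $\zeta_{\omega,t}$ now follow from Lemma A.1 and (A.6).

Define $\xi\in\mathbb H_K$ by $\Gamma(\cdot,\xi)=\hat m(\cdot\,;\theta^0)$, so that $\sum\omega_{jk}\xi_{jk}=\mathrm E_n\zeta_{\omega,t}$. Use (E2), and apply (A.5) to the $R^\omega$ of each single link. With probability at least $1-C/P_n$,
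$$\|\xi\|_{\max}\le C\sqrt K\delta_n,\qquad\max_{j\ne k}|\xi_{jk}|\le C\delta_n. \tag{A.10}$$

We next compare the two Jacobians. For $v\in\mathbb H_K$, write
$$\hat Jv\hat J-J_*vJ_*=(\hat J-J_*)v\hat J+J_*v(\hat J-J_*).$$
Consider entry $(j,k)$ of the first product, which vanishes unless $\iota_j\iota_k=1$. By (A.9), the off-diagonal part of $v$ contributes at most $C(s+K)\delta_n\max_{l\ne m}|v_{lm}|$. The diagonal part contributes at most
$$CK\delta_n\sum_l\iota_l|v_{ll}(y_l)|\,[(I-\bar{\hat A})^{-1}]_{lk},$$
whose empirical norm is at most $CK\delta_n\|v\|_{\max}$. The second product is bounded in the same way. Together with (E1) and (E3), this yields
$$\|(\hat\Gamma-\Gamma)(\cdot,v)\|_*\le C(s+K)\delta_n\max_{l\ne m}|v_{lm}|+CK\delta_n\|v\|_{\max}. \tag{A.11}$$

Let $\theta^\circ\in\mathbb H_K$ have network $A^0$ and inverse slopes $g_j^*$, and put $\eta=\hat\theta-\theta^0$. By (A.2),
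$$\hat m(h;\hat\theta)=\hat m(h;\theta^0)+\mathrm E_n\langle h,J_0\eta\hat J\rangle,\qquad\hat J-J_0=-\hat J\eta J_0.$$
Substituting these into (2.4) gives the exact identity
$$\hat\Gamma(h,\check\theta-\theta^\circ+\xi)=-\mathrm E_n\langle h,\hat J(\eta J_0\eta)\hat J\rangle+\mathrm E_n\langle h,\hat J(\theta^0-\theta^\circ)\hat J\rangle+(\hat\Gamma-\Gamma)(h,\xi). \tag{A.12}$$

We bound the dual norms of the three terms on the right. Since $|J_0|_2\le C$, Theorem 3.2(iii) gives
$$|(\eta J_0\eta)_{lm}|\le C\{r_n^2+\eta_{ll}(y_l)^2+\eta_{mm}(y_m)^2\}.$$
Moreover, $\|\iota_l\eta_{ll}^2\|_n\le\sup|\eta_{ll}|\,\|\iota_l\eta_{ll}\|_n\le CK^{3/2}\delta_n^2$. By (A.7), the first term is at most $C(s+K^{3/2})\delta_n^2$ and the second is at most $CK^{-2}$. By (A.10) and (A.11), the third is at most $C(s+K^{3/2})\delta_n^2$.

Lemma A.5(ii) transfers these bounds to $\|\check\theta-\theta^\circ+\xi\|_{\max}$. The off-diagonal entries of this array are $a^0_{jk}-\check a_{jk}+\xi_{jk}$, which proves the theorem. ∎

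**Lemma A.6 (Variance).** *Under (A1)–(A3), if $\mathcal Y\ne\mathbb R$, then $\sigma_\omega^2\ge c$ for every contrast.*

*Proof.* Write $R=R^\omega$ and $\|R\|_2^2=\sum\|R_{lm}\|^2$. Lemmas A.2 and A.3 with unit weights give
$$\tfrac12\le|\omega|_F^2=\Gamma(R,\omega)\le C\|R\|_2,\qquad\sum_{l\ne m}\omega_{lm}R_{lm}=\Gamma(R,R)\ge c\|R\|_2^2 .$$
Hence $|R_{jk}|\ge c$ for some $j\ne k$. The vector $b=(R_{lk})_{l\ne k}$ satisfies $|b|_2\ge c$ and $\sum_l|b_l|\le C$.

Let $\tilde y$ be the equilibrium of the system with unit $k$ deleted, and let $\tilde J$ and $\tilde D$ be the corresponding matrices. Put $V=b^\top\tilde y$. Since $x^\top(I-X)^{-1}x\ge c|x|_2^2$ whenever $|X|_2\le\lambda$, we have $b^\top\tilde Jb\ge c\,b^\top\tilde Db$. Lemmas A.1 and A.2, applied to the smaller system, give
$$\bar{\mathrm E}[(b^\top z_{-k})V]=\bar{\mathrm E}\,b^\top\tilde Jb\ge c|b|_2^2 .$$
Thus $\bar{\mathrm E}V^2\ge c$.

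Put $T=\sum_{l\ne k}a^0_{kl}\tilde y_l+\varepsilon_k$. Since $\bar{\mathrm E}V^4\le C$ and $\bar{\mathrm E}|T|\le C$, there is a constant $M$ with $\bar{\mathrm E}[V^2\mathbf 1\{|T|\le M\}]\ge c$. If $|T|\le M$ and $u_k<-M$, then $y_k=0$ and $y_{-k}=\tilde y$. On this event, $\zeta_\omega$ equals $z_kV$ plus a function of $u_{-k}$. Consequently
$$\sigma_\omega^2\ge\mathrm P(u_k<-M)\operatorname{Var}(z_k\mid u_k<-M)\ \bar{\mathrm E}[V^2\mathbf 1\{|T|\le M\}].$$
The conditional variance is positive, because a sub-Gaussian density cannot have a constant score on a half-line. ∎

The final proof uses the following published results. In them, $X_t$ are independent vectors in $\mathbb R^d$ and $d\ge3$.

- **(F1)** Suppose the $X_t$ are centered and, for all $i$ and $t$, $\bar{\mathrm E}X_{i}^2\ge b>0$, $\bar{\mathrm E}|X_i|^{2+k}\le B_n^k$ for $k=1,2$, and $\mathrm E\exp(|X_{i,t}|/B_n)\le2$. Then $\sqrt n\,\mathrm E_nX_t$ and the centered Gaussian vector with the same covariance assign every rectangle probabilities that differ by at most $C_b\{B_n^2\log^7(dn)/n\}^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1).
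- **(F2)** If two centered Gaussian vectors have unit variances and covariances differing entrywise by at most $\Delta$, their maxima are within Kolmogorov distance $C\Delta^{1/3}\{1\vee\log(d/\Delta)\}^{2/3}$. Each maximum has a density bounded by $C\sqrt{\log d}$ (Chernozhukov et al., 2015, Theorems 2 and 3).
- **(F3)** With $M=\max_{i,t}|X_{i,t}|$, we have $\mathrm E\max_i|(\mathrm E_n-\bar{\mathrm E})X_i|\le C\{(\max_i\bar{\mathrm E}X_i^2\,\log d/n)^{1/2}+(\mathrm EM^2)^{1/2}\log d/n\}$ (Chernozhukov et al., 2015, Lemma 8).

**Proof of Theorem 3.4.** Condition (3.1) implies $n^{1/4}\le K\le n^{1/3}$ for large $n$, and $\log^{20}P_n=o(n)$. The conditions of Theorem 3.2 therefore hold eventually. By Lemma A.6 or by assumption, the $\sigma_\omega$ are bounded away from zero.

By (A.6), the $\zeta_{\omega,t}$ have sub-exponential norms at most $Cn^{1/4}$, and satisfy $\bar{\mathrm E}|\zeta_\omega|^3\le C\sqrt K$ and $\bar{\mathrm E}\zeta_\omega^4\le CK$. Thus (F1) applies with $B_n=Cn^{1/4}$, and its error tends to zero. Applying (F3) to products gives
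$$\max_{\omega,\omega'\in\mathcal S}|(\mathrm E_n-\bar{\mathrm E})\zeta_\omega\zeta_{\omega'}|=O_{\mathrm P}\big(\sqrt K\delta_n+n^{-1/2}\log^3P_n\big).$$
In the same way, $\max_{j,k}\|z_k(1+|y_j|)\|_n=O_{\mathrm P}(1)$. With (A.1), (A.3) and (E1), this gives $\|m_t(h;\hat\theta)\|_n\le O_{\mathrm P}(1)\|h\|_\Sigma$ uniformly over $h\in\mathbb H_K$.

Next, $\hat\Gamma(\hat R^\omega-R^\omega,v)=(\Gamma-\hat\Gamma)(R^\omega,v)$ for all $v\in\mathbb H_K$. The duality argument used for Theorem 3.3, together with (A.11), gives $\|\hat R^\omega-R^\omega\|_\Sigma\le C(s+K)\delta_n$ on $\mathcal E$. Since
$$\hat\zeta_{\omega,t}-\zeta_{\omega,t}=m_t(\hat R^\omega-R^\omega;\hat\theta)+\langle R^\omega,J_0-\hat J\rangle,$$
bound (A.9) yields $\max_\omega\|\hat\zeta_\omega-\zeta_\omega\|_n=O_{\mathrm P}((s+K)\delta_n)$. By (3.1),
$$\max_{\omega,\omega'\in\mathcal S}|\mathrm E_n\hat\zeta_\omega\hat\zeta_{\omega'}-\bar{\mathrm E}\zeta_\omega\zeta_{\omega'}|=o_{\mathrm P}(\log^{-2}P_n). \tag{A.13}$$

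Let $\mathcal Z$ be the largest absolute coordinate of a centered Gaussian vector with covariances $\bar{\mathrm E}\zeta_\omega\zeta_{\omega'}/(\sigma_\omega\sigma_{\omega'})$. Theorem 3.3, (A.10) and (A.13) give
$$\max_{\omega\in\mathcal S}\frac{\sqrt n|\langle\omega,\check A-A^0\rangle|}{\hat\sigma_\omega}=\max_{\omega\in\mathcal S}\frac{\sqrt n|\mathrm E_n\zeta_\omega|}{\sigma_\omega}+o_{\mathrm P}(\log^{-1/2}P_n).$$
By (F1) and the density bound in (F2), the left side is within Kolmogorov distance $o(1)$ of $\mathcal Z$. By (A.13) and (F2), applied to the coordinates and their negatives, the conditional law of the bootstrap maximum is within distance $o_{\mathrm P}(1)$ of $\mathcal Z$.

For each small $\epsilon>0$, $c_\alpha^*$ therefore lies between the $(1-\alpha-\epsilon)$ and $(1-\alpha+\epsilon)$ quantiles of $\mathcal Z$ with probability tending to one. Since $\mathcal Z$ has a continuous distribution, letting $\epsilon\downarrow0$ completes the proof. ∎

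## Appendix B. Supplementary Discussions

### B.1 The Bound on Spillovers

The constant $1/\sqrt2$ is sharp for Lemma A.3. Take $g_j\equiv1$, no censoring, and a directed cycle of length eight with weights $\lambda<1$. Let $Q$ be the orthogonal projection onto the real invariant plane of the eigenvalues $\lambda e^{\pm i\pi/4}$. Then
$$\langle Q,JQJ\rangle=2\operatorname{Re}(1-\lambda e^{i\pi/4})^{-2},$$
which has the sign of $1-\sqrt2\lambda$. Monotonicity thus fails beyond this constant. We do not know whether another argument, or other moments, would give dimension-free identification for every $\lambda<1$.

### B.2 Scope of the Assumptions

Our assumptions and those of CHW are not nested. We allow unknown nonlinear responses, latent factors, serially correlated errors and unknown links at every unit. In return, (A1) requires independence and a known instrument density, where CHW require only orthogonality. It also excludes lagged outcomes from the error. The column bound in (A3) excludes dominant units, and the slope bound excludes binary outcomes.

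Finally, the estimator does not use $W$. For the networks described after (A5), with $s_\Delta=o(\sqrt n/\log^{5/2}P_n)$, the sparsity requirement in (3.1) holds when $d=o(\sqrt n/\log^{5/2}P_n)$ or when $d/(\sqrt n\log^{3/2}P_n)\to\infty$. Degrees within logarithmic factors of $\sqrt n$ are not covered.
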